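# Polyhedral Approximation of Norm Constrained Smoothing Splines: Sharp Exponents for the Mean Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Shen and Lebair for shape restricted smoothing splines covers polyhedral control sets, and curved sets are to be approximated by polyhedra. We determine the cost of this approximation for splines in $\mathbb R^m$, $m\ge2$, whose $r$-th derivative is penalized and confined to the Euclidean unit ball. The design is fixed and sufficiently fine. The data are random, with a density that is supported on a sufficiently large ellipsoid and bounded above and below there. The least expected sup-norm error attainable with $N$ linear inequalities has order $N^{-1/(m-1)}$ for $r=1$, order $N^{-2/(m-1)}\log N$ for $r=2$, and order $N^{-3/(2(m-1))+o(1)}$ for every $r\ge3$. Cubic splines therefore need polynomially fewer inequalities than splines of any other order. One explicit family of polytopes gives all three upper bounds, and the lower bounds hold for every polyhedron. For $r\ge2$ we also obtain the optimal exponent for the number of control switches. The proofs combine a two-scale expansion of the Euclidean projector with Fourier analysis and, for $r\ge3$, the local smoothing theorem.

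## 1 Introduction

Smoothing splines can be viewed as solutions of linear quadratic control problems [7], in which restrictions on a derivative become control constraints. For curves in $\mathbb R^m$, a basic restriction is $|f^{(r)}(t)|\le1$. It bounds the speed, acceleration or jerk when $r=1,2$ or $3$.

Shen and Lebair [15] derived optimality conditions for arbitrary closed convex control sets and proposed a nonsmooth Newton's method. Their convergence analysis requires a polyhedral control set. One reason they give for this restriction is that other convex sets can be approximated well by polyhedra [15, Section 5]. How far their results reach by this route depends on the size of the polyhedron needed. It also depends on how often the control changes face, since their Newton matrix is assembled piece by piece between such times.

Classical results give a partial answer. The ball can be approximated with $N$ facets to Hausdorff distance of order $N^{-2/(m-1)}$ [6]; see [10] for recent work on other geometric distances. Euclidean projections are $1/2$-Hölder in the set [1, 5]. Together these facts bound the spline error by $O(N^{-1/(m-1)})$. However, a spline is an integral of its control, so errors in the control may cancel, and this argument does not say by how much. Smooth constraints can also be treated directly, for example by the locally convergent method of [12], but that leaves the approximation question open.

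The closest ideas come from discrepancy theory. Kolountzakis [13] proved by an $L^2$ Fourier argument that every two-coloring of a checkerboard has square root discrepancy along some segment. Iosevich and Kolountzakis [11] treated circular arcs, and observed that $L^1$ discrepancy can be much smaller than $L^2$ discrepancy. Our error is an $L^1$ quantity of this kind. We use the same $L^2$ mechanism as one step, and need further arguments to pass to $L^1$.

For the ball, a fixed fine design and bounded random data as specified in Section 2, the contributions are as follows.

1. **Construction.** We analyze the polytopes whose facet normals point to the integer points on the surface of a cube. Their mean errors have exponents at least $1$, $2$ and $3/2$ in the mesh size $N^{-1/(m-1)}$, for $r=1$, $r=2$ and $r\ge3$ respectively. There is one logarithmic factor when $r=2$.

2. **Lower bounds.** No polyhedron improves these exponents, and the logarithm is necessary. For $r\ge2$ the same bounds hold with $N^{1/(m-1)}$ replaced by the expected number of control arcs. This version does not depend on how the polyhedron is represented, so it also applies to polyhedra with short lifted descriptions [2].

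The case $r=2$ is exceptional for a geometric reason. The control is the projection of a dual curve, which is piecewise polynomial of degree $r-1$. For $r=1$ each piece is a point, and nothing cancels. For $r=2$ each piece is a segment, whose direction follows a great circle and typically crosses the facet lattice without tangency. For $r\ge3$ the pieces bend, and no arrangement of facets avoids the resulting loss.

Section 2 states the results. Section 3 reduces the error to integrals along the dual curve. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Norm Constrained Smoothing Splines: Formulation and Main Results

Fix $m\ge2$, $r\ge1$ and $\lambda>0$, and put $d:=m-1$. Let $\Omega$ be the closed Euclidean unit ball of $\mathbb R^m$. Take design points $0=t_0<t_1<\dots<t_n=1$ and weights $w_i>0$ with $\sum_{i=1}^n w_i=1$. For a nonempty closed convex set $K\subseteq\mathbb R^m$ and data $y_i\in\mathbb R^m$, let $\widehat f_K$ minimize

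$$\sum_{i=1}^n w_i|y_i-f(t_i)|^2+\lambda\int_0^1|f^{(r)}(t)|^2dt\quad\text{subject to } f^{(r)}(t)\in K\ \text{ a.e.}\tag{1}$$

This is the model of [15] for a chain of $r$ integrators, and $r=2$ is the cubic case. We use two conditions, the first of which is the design condition of [15, Section 5].

**H.1** For a constant $\kappa\ge1$ and all $i$, we have $t_i-t_{i-1}\le\kappa/n$ and $1/(\kappa n)\le w_i\le\kappa/n$.

**H.2** The data $y$ have a density that vanishes outside $Y_M:=\{y:\sum_iw_i|y_i|^2\le M^2\}$ and lies between two positive constants on $Y_M$.

For example, H.2 holds for regression with nondegenerate Gaussian noise, conditioned on $y\in Y_M$.

For a nonempty polyhedron $P$, define

$$\mathcal E(P):=\mathbb E\,\|\widehat f_P-\widehat f_\Omega\|_\infty .$$

Let $\mathcal E_N$ be the infimum of $\mathcal E(P)$ over polyhedra in $\mathbb R^m$ defined by at most $N$ inequalities. The polyhedron may depend on the design and on the law of $y$, but not on the sample. Our construction is

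$$P_L:=\{u:\ \langle u,\mathbf k\rangle\le|\mathbf k|\ \text{ for all }\mathbf k\in\mathbb Z^m\text{ with }\|\mathbf k\|_\infty=L\},\tag{2}$$

which has at most $2m(2L+1)^d$ inequalities.

**Theorem 2.1.** *There is $M_0=M_0(r,\lambda,\kappa)$, and for each $M\ge M_0$ there is $n_0=n_0(r,\lambda,\kappa,M)$, with the following property. If $n\ge n_0$ and H.1–H.2 hold, then as $N\to\infty$:*

(i) *for $r=1$, $\ \mathcal E_N\asymp N^{-1/d}$;*

(ii) *for $r=2$, $\ \mathcal E_N\asymp N^{-2/d}\log N$;*

(iii) *for $r\ge3$ and every $\varepsilon>0$, $\ c_\varepsilon N^{-3/(2d)-\varepsilon}\le\mathcal E_N\le CN^{-3/(2d)}$.*

*The polytopes $P_L$ attain the upper bounds.*

Partition $[0,1]$ into as few intervals as possible, single points allowed, so that on each of them the optimal control for $P$ stays in the relative interior of one face. Here the control is represented pointwise by (4) below. We call these intervals *arcs* and write $\mathcal A(P)$ for their expected number.

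**Theorem 2.2.** *Let $r\ge2$ and assume the hypotheses of Theorem 2.1. Then $\mathcal A(P_L)\le CL$. For all sufficiently large $S$, every polyhedron with $\mathcal A(P)\le S$ satisfies*

$$\mathcal E(P)\ge cS^{-2}\log S\quad(r=2),\qquad \mathcal E(P)\ge c_\varepsilon S^{-3/2-\varepsilon}\quad(r\ge3,\ \varepsilon>0).$$

**Example 2.1.** In $\mathbb R^3$, the number of inequalities needed for mean error $\delta$ has order $\delta^{-2}$ under a speed limit, $\delta^{-1}\log(1/\delta)$ under an acceleration limit, and $\delta^{-4/3+o(1)}$ under a jerk limit.

Throughout, positive constants $c,C$ may depend on $m,r,\lambda$, the design, the weights and the law of $y$. They never depend on the polyhedron or on the scale parameters $L,N,S,\Lambda$. No uniformity in $n$ is claimed.

## 3 Optimality Conditions and the Dual Curve

Let $\mathcal S$ be the space of functions

$$q(t)=\sum_{i=1}^n\alpha_i\frac{(t_i-t)_+^{r-1}}{(r-1)!},\qquad \alpha_i\in\mathbb R^m,\qquad \sum_i t_i^l\alpha_i=0\quad(0\le l<r),$$

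with the $L^2$ inner product. The coefficients $\alpha_i=\alpha_i(q)$ are determined by $q$. Equivalently, $\mathcal S$ consists of the sums $\sum_{i=1}^{n-r}B_i\beta_i$, where $\beta_i\in\mathbb R^m$ and $B_i$ is the normalized B-spline with knots $t_i,\dots,t_{i+r}$ [3].

Call $(t_i,t_{i+1})$ an *inner interval* if $r\le i\le n-r$. Every polynomial of degree less than $r$ agrees with an element of $\mathcal S$ on the union of the inner intervals. Taylor's formula gives

$$\sum_i\langle\alpha_i(q),f(t_i)\rangle=\int_0^1\langle q,f^{(r)}\rangle\,dt.\tag{3}$$

Let $\Pi_K$ be the Euclidean projector onto $K$. By [15, Theorems 3.1 and 3.2], the minimizer of (1) exists and is unique for $n\ge r$, and there is $q_K=q_K(y)\in\mathcal S$ such that

$$\alpha_i(q_K)=\lambda^{-1}w_i\big(y_i-\widehat f_K(t_i)\big),\qquad \widehat f_K^{(r)}(t)=\Pi_K(q_K(t)).\tag{4}$$

Define $F_K:\mathcal S\to\mathcal S$ and a linear surjection $\mathcal L$ onto $\mathcal S$ by requiring, for all $p\in\mathcal S$,

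$$\langle F_K(q),p\rangle=\lambda\sum_i\frac{\langle\alpha_i(q),\alpha_i(p)\rangle}{w_i}+\int_0^1\langle\Pi_K(q),p\rangle dt,\qquad \langle\mathcal Ly,p\rangle=\sum_i\langle y_i,\alpha_i(p)\rangle .$$

Equations (3) and (4) give $F_K(q_K)=\mathcal Ly$. Since $\Pi_K$ is monotone and nonexpansive, $F_K$ is strongly monotone and Lipschitz. It is thus a bi-Lipschitz bijection, with constants independent of $K$.

Given a polyhedron $P$, write $\Delta:=\Pi_P-\Pi_\Omega$.

**Lemma 3.1.** *For all data $y$, the curve $q=q_\Omega(y)$ satisfies*

$$c\max_i\Big|\int_0^1B_i(t)\Delta(q(t))dt\Big|\le\|\widehat f_P-\widehat f_\Omega\|_\infty\le C\max_{t}\Big|\int_0^t\Delta(q(s))ds\Big|.$$

*Proof.* We have $F_P(q)-F_P(q_P)=F_P(q)-F_\Omega(q)$, which is the orthogonal projection of $\Delta\circ q$ onto $\mathcal S$. Together with (4), this yields

$$\max_i|\widehat f_P(t_i)-\widehat f_\Omega(t_i)|\asymp\|q_P-q\|\asymp\max_i\Big|\int B_i\,\Delta(q)\,dt\Big|.$$

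The lower bound follows.

Let $Z$ denote the maximum on the right side of the lemma. Integration by parts bounds the three quantities just displayed by $CZ$. The $r$-th derivative of $\widehat f_P-\widehat f_\Omega$ is $\Pi_P(q_P)-\Pi_P(q)+\Delta(q)$, so its $r$-fold integral from $0$ is $O(Z)$. The remaining polynomial has degree less than $r$ and is $O(Z)$ at the design points. It is therefore $O(Z)$ on $[0,1]$. □

Choose $j$ with $t_j\le\frac12<t_{j+1}$, and put $B:=B_j$. For large $n$, all design intervals in the support of $B$ are inner.

**Lemma 3.2.** *The numbers $M_0$ and $n_0$ can be chosen so that the following hold.*

(a) *The curves $q_K(y)$ are uniformly bounded for $y\in Y_M$ and $0\in K$. The random curve $q_\Omega$ has a bounded density on $\mathcal S$, and $|q_\Omega(t)|\le1$ outside $[t_r,t_{n-r+1}]$.*

(b) *There are a scalar spline $\sigma$, equal to $1$ on $[t_j,t_{j+r})$, and a set $\mathcal C=\{\sum_iB_i\beta_i:|\beta_i|\le\eta\}$ with $0<\eta\le\frac14$, such that*

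$$\int_{\mathcal C}\Phi(\sigma x+\beta)\,d\beta\le C\,\mathbb E\,\Phi(q_K)\tag{5}$$

*for every $x\in10\Omega$, every nonempty closed convex $K\subseteq2\Omega$, and every measurable $\Phi\ge0$ on $\mathcal S$.*

*Proof.* (a) Comparison with $f=0$ in (1) gives $|\alpha_i(q_K)|\le\lambda^{-1}M\sqrt{\kappa/n}$. For $t>t_{n-r+1}$, the sum defining $q(t)$ has fewer than $r$ nonzero terms. For $t<t_r$, the moment conditions rewrite it as a sum over the fewer than $r$ indices with $t_i\le t$. Hence $|q_\Omega(t)|\le1$ in both ranges once $n\ge\kappa(rM/\lambda)^2$. The density is bounded because $\mathcal Ly$ has a bounded density and $F_\Omega$ is Lipschitz.

(b) Let $p_-$ and $p_+$ be the polynomials of degree less than $r$ for which

$$\sum_{i\le j}w_ip_-(t_i)p(t_i)=p^{(r-1)}=\sum_{i\ge j+r}w_ip_+(t_i)p(t_i)$$

for every polynomial $p$ of degree less than $r$. By H.1, these two Gram forms dominate $\kappa^{-2}$ times Riemann sums for $\int_0^{1/2}p^2$ and $\int_{1/2}^1p^2$. Thus $|p_\pm|\le C_1(r,\kappa)$ on $[0,1]$ for large $n$.

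Give $\sigma$ the coefficients $-w_ip_-(t_i)$ for $i\le j$, $w_ip_+(t_i)$ for $i\ge j+r$, and zero otherwise. They satisfy the moment conditions, and $\sigma=1$ on $[t_j,t_{j+r})$. Choose $\eta$ so small that $\lambda|\alpha_i(\beta)|\le w_i$ on $\mathcal C$.

For $q=\sigma x+\beta$, let $f$ be the $r$-fold integral of $\Pi_K(q)$ from $0$, and set $y_i:=f(t_i)+\lambda\alpha_i(q)/w_i$. Then $\mathcal Ly=F_K(q)$ by (3), and $|y_i|\le3+10\lambda C_1$. With $M_0:=4+10\lambda C_1$, the Euclidean unit ball around this $y$ lies in $Y_M$. So the density of $\mathcal Ly$ is bounded below on $F_K(\sigma x+\mathcal C)$. Since $F_K$ is uniformly bi-Lipschitz, (5) follows. □

## 4 Upper Bounds for the Lattice Polytopes

In this section $P=P_L$, $L$ is large, and $h:=1/L$. Fix $R\ge2$ bounding the curves in Lemma 3.2(a).

Radial projection from the surface of the cube to the sphere is bi-Lipschitz. The unit normals of $P$ are therefore $ch$-separated and $Ch$-dense, and $\Omega\subseteq P\subseteq(1+Ch^2)\Omega$. If the constraint with unit normal $\nu$ is active at $u\in P$, then

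$$|u-\nu|^2=|u|^2-1\le Ch^2.\tag{6}$$

Moreover, for $|x|\le R$,

$$|\Delta(x)|^2\le\operatorname{dist}(x,\Omega)^2-\operatorname{dist}(x,P)^2\le Ch^2.\tag{7}$$

We now identify the leading term of $\Delta$. Write $x=(\bar x,x_m)$. By symmetry it suffices to consider the cone $\Gamma:=\{x:x_m\ge\|\bar x\|_\infty\}$. Put

$$\theta(x):=\bar x/x_m,\qquad \omega(\theta):=\frac{(\theta,1)}{|(\theta,1)|},\qquad J(\theta):=D\omega(\theta).$$

The matrix $J(\theta)$ is injective, with range $\omega(\theta)^\perp$. For $\rho\in[0,R]$, $\theta\in[-2,2]^d$ and $z\in\mathbb R^d$, set $a_k:=J(\theta)(k-z)$ and

$$\Xi(\rho,\theta,z):=\arg\min_{\xi\in\mathbb R^m}\Big\{\tfrac12|\xi|^2+\rho\max_{k\in\mathbb Z^d}\big(\langle\xi,a_k\rangle-\tfrac12|a_k|^2\big)\Big\}.\tag{8}$$

This function is $\mathbb Z^d$-periodic and odd in $z$, and it vanishes at $\rho=0$. Comparison with $\xi=0$ shows that it is bounded. The inner maximum is attained at the points $a_k$ nearest to $\xi$. Hence the maximizing indices at $\xi=\Xi$ satisfy $|k-z|\le C_2$ for a constant $C_2$.

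**Lemma 4.1.** *Fix $C_3\ge C_2$ and let $\mathcal K:=\{k\in\mathbb Z^d:|k-z|\le C_3\}$. Suppose that $\xi'\in\mathbb R^m$, $\zeta\in\mathbb R$ and $\mu_k\ge0$ $(k\in\mathcal K)$ satisfy*

$$\Big|\xi'+\sum\mu_ka_k\Big|\le\delta,\qquad\Big|\sum\mu_k-\rho\Big|\le\delta,\qquad\langle\xi',a_k\rangle-\tfrac12|a_k|^2\le\zeta+\delta,$$

*and that $\langle\xi',a_k\rangle-\frac12|a_k|^2\ge\zeta-\delta$ whenever $\mu_k>0$. Then $|\xi'-\Xi(\rho,\theta,z)|\le C\delta$.*

*Furthermore, $\Xi$ is Lipschitz. For fixed $(\rho,\theta)$, it is affine in $z\in[0,1]^d$ on each cell of an arrangement of at most $C$ hyperplanes.*

*Proof.* By periodicity take $z\in[0,1]^d$, so that only finitely many sets $\mathcal K$ occur. For $\rho\ge0$, let $\xi(p,\rho,b)$ minimize

$$\tfrac12|\xi-p|^2+\rho\max_{k\in\mathcal K}(\langle\xi,a_k\rangle-b_k).$$

This minimizer is continuous in $(p,\rho,b)$. By Carathéodory's theorem, for some nonempty affinely independent $\mathcal K'\subseteq\mathcal K$ it solves the following linear system in $(\xi,\mu,\zeta)$:

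$$\xi+\sum_{\mathcal K'}\mu_ka_k=p,\qquad\sum_{\mathcal K'}\mu_k=\rho,\qquad\langle\xi,a_k\rangle-\zeta=b_k\quad(k\in\mathcal K').$$

The system is nonsingular. Indeed, with zero right side it gives $|\xi|^2=-\zeta\sum\mu_k=0$, and then $\mu=0$ and $\zeta=0$. Its inverse is bounded uniformly in $(\theta,z)$ by compactness. Thus $\xi(p,\rho,b)$ is a continuous selection of boundedly many linear maps of bounded norm, and so it is uniformly Lipschitz.

Under the hypotheses of the lemma, $\xi'=\xi(p',\rho',b')$, where

- $p'=\xi'+\sum\mu_ka_k$ and $\rho'=\sum\mu_k$;
- $b_k'=\langle\xi',a_k\rangle-\zeta$ if $\mu_k>0$, and $b_k'=\frac12|a_k|^2+\delta$ otherwise.

These parameters are within $C\delta$ of those that give $\Xi$, which proves the first claim. An exact solution for nearby $(\rho,\theta,z)$ satisfies the hypotheses, with $C_3=C_2+1$ and $\delta$ proportional to the change of parameters. So $\Xi$ is Lipschitz.

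Finally, expanding (8) shows that $\Xi$ is the same kind of selection for the fixed vectors $Jk$, evaluated at $p=\rho Jz$ and $b_k=\frac12|Jk|^2-\langle Jk,Jz\rangle$. These parameters are affine in $z$. Each coordinate of $\Xi$ is thus a continuous selection of boundedly many affine functions of $z$. The hyperplanes on which two distinct such functions agree form the required arrangement. □

**Lemma 4.2.** *There is $C_4$ such that, if $x\in\Gamma$, $1<|x|\le R$ and $\|\theta(x)\|_\infty\le1-C_4h$, then*

$$\Delta(x)=h\,\Xi\big(|x|-1,\theta(x),\theta(x)/h\big)+O(h^2).$$

*Proof.* Write $x=(1+\rho)\omega$ with $|\omega|=1$, and put $z=\theta(x)/h$. Decompose $u:=\Pi_P(x)=(1+s)\omega+h\xi'$ with $\xi'\perp\omega$. By (7) and $1\le|u|\le1+Ch^2$, we have $|\xi'|\le C$ and $s=O(h^2)$.

By (6), every active normal is within $Ch$ of $\omega$. Choose $C_3$ and then $C_4$ large. Every active constraint then has the form $\mathbf k=(k,L)$ with $k\in\mathcal K$, and all such vectors occur in (2). Their unit normals $\nu_k=\omega(hk)$ satisfy

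$$\nu_k=\omega+ha_k+O(h^2),\qquad\langle\nu_k,\omega\rangle=1-\tfrac12h^2|a_k|^2+O(h^3).$$

Consequently

$$h^{-2}\big(\langle u,\nu_k\rangle-1\big)=h^{-2}s+\langle\xi',a_k\rangle-\tfrac12|a_k|^2+O(h).$$

The left side is nonpositive, and it is zero for active constraints.

We also have $x-u=\sum\mu_k\nu_k$, with $\mu\ge0$ supported on the active constraints. The normal and tangential parts of this equation give $\sum\mu_k=\rho+O(h^2)$ and $\xi'+\sum\mu_ka_k=O(h)$. Lemma 4.1 applies with $\zeta=-s/h^2$ and $\delta=Ch$. Since $\Delta(x)=h\xi'+s\omega$, the result follows. □

Choose a Lipschitz cutoff $\chi$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. For $|x|\le R$, put

$$\Psi(x,z):=\chi(\theta(x))\,\Xi(|x|-1,\theta(x),z)$$

when $|x|>1$, $x_m>0$ and $\|\theta(x)\|_\infty<2$, and put $\Psi:=0$ otherwise. Then $\Psi$ is Lipschitz. Let $\Psi_k(x)$ be its Fourier coefficients in $z$, and set $\gamma_k:=|\Psi_k|+|D\Psi_k|$. Oddness gives $\Psi_0=0$.

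The next lemma rests on the familiar polylogarithmic growth of Fourier sums of polyhedra; compare [4]. We include a proof to obtain uniform constants.

**Lemma 4.3.** *For almost every $x\in R\Omega$, $\ \sum_{k\ne0}|k|^{-1/2}\gamma_k(x)\le C$.*

*Proof.* Let $F$ be affine with $|F|\le1$ on a polytope in $[0,1]^d$ with boundedly many facets, and zero elsewhere. Then $F$ is a fixed smooth cutoff times a bounded number of factors $\psi_l(\langle v_l,z\rangle)$ with $|v_l|=1$. These factors are the indicators of the defining half-spaces and the affine function clipped to $[-1,1]$. We may take each $\psi_l$ to be supported in a fixed interval, with total variation at most $4$.

For $T\ge2$, mollify each $\psi_l$ at scale $T^{-d}$. This changes $F$ by $O(T^{-d})$ in $L^1$. The Fourier transform of each mollified factor has $L^1$ norm $O(\log T)$. The Fourier transform of the cutoff is uniformly summable over translates of the lattice. Therefore

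$$\sum_{|k|\le T}|\widehat F(k)|\le C(\log T)^C,$$

and dyadic summation gives $\sum_{k\neq0}|k|^{-1/2}|\widehat F(k)|\le C$.

By Lemma 4.1, this bound applies cell by cell to the coordinates of $\Psi(x,\cdot)$ and of $(\Psi(x',\cdot)-\Psi(x,\cdot))/|x'-x|$. Fatou's lemma completes the proof. □

Define $\vartheta(L):=L^{-1}$ for $r=1$, $\vartheta(L):=L^{-2}\log L$ for $r=2$, and $\vartheta(L):=L^{-3/2}$ for $r\ge3$.

**Proposition 4.1.** *We have $\mathcal E(P_L)\le C\vartheta(L)$ and $\mathcal A(P_L)\le CL$.*

*Proof.* For $r=1$, the error bound follows from (7) and Lemma 3.1. Let $r\ge2$ and $q=q_\Omega$. By Lemma 3.2(a), only inner intervals contribute to the upper bound in Lemma 3.1. On an inner interval $I$, the polynomial $q|_I$ has a bounded density with bounded support.

The set $\{t\in I:q(t)\in\Gamma,\ |q(t)|>1\}$ has boundedly many components. By symmetry among the $2m$ cones, it suffices to bound $\mathbb E\sup_{I'}|\int_{I'}\Delta(q)dt|$, where $I'$ ranges over intervals in this set.

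The points excluded from Lemma 4.2 near the boundary of $\Gamma$ have volume $O(h)$. The curve spends expected time $O(h)$ there, and $|\Delta|+h|\Psi|\le Ch$. So replacing $\Delta(x)$ by $h\Psi(x,\theta(x)/h)$ costs $O(h^2)$ in expectation.

Let $W_k(q)$ be the supremum of $|\int\exp(2\pi i\langle k,\theta(q(t))\rangle/h)\,dt|$ over subintervals of $I$ on which $q_m\ge m^{-1/2}$. Expand $\Psi$ using Fejér means and integrate each term by parts. Almost surely, both the supremum and the variation of $\Psi_k\circ q$ on $I$ are at most $C\int_I\gamma_k(q(s))ds$. Hence

$$\mathbb E\sup_{I'}\Big|\int_{I'}\Delta(q)dt\Big|\le Ch^2+Ch\sum_{k\ne0}\int_I\int_{R\Omega}\gamma_k(x)\int W_k(x+p)\,dp\,dx\,ds.\tag{9}$$

Here $p$ ranges over a bounded set of polynomials of degree less than $r$ with $p(s)=0$. Also $x_m\ge c$ on the support of $\gamma_k$.

Put $\tau:=h/|k|$, $\hat k:=k/|k|$ and $\psi(t):=\langle\hat k,\theta(q(t))\rangle$, where now $q=x+p$. We use van der Corput's bound: on an interval where $\psi'$ is monotone and $|\psi'|\ge b$, we have $|\int e^{2\pi i\psi/\tau}|\le C\tau/b$.

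*Case $r=2$.* Here $q(t)=x+(t-s)v$, and

$$\psi'(t)=\frac{Q}{q_m(t)^2},\qquad Q:=x_m\langle\hat k,\bar v\rangle-v_m\langle\hat k,\bar x\rangle .$$

The numerator does not depend on $t$, so $W_k\le C\min(1,\tau/|Q|)$. Since $x_m\ge c$, integration in $v$ gives $\int W_k\,dp\le C\tau\log(1/\tau)$.

*Case $r\ge3$.* The function $\psi'$ is rational of bounded degree. Therefore

$$W_k\le C\sqrt\tau+\big|\{t\in I:q_m(t)\ge m^{-1/2},\ |\psi'(t)|\le\sqrt\tau\}\big|.$$

Fix $t$ and the polynomial $q_m$, with $q_m(t)\ge m^{-1/2}$, and put $b:=q_m'(t)/q_m(t)$. Then $\psi'(t)$ is affine in the coefficients of $t-s$ and $(t-s)^2$ in $\langle\hat k,\bar q\rangle$. Its gradient in these two coefficients is

$$q_m(t)^{-1}\big(1-b(t-s),\ (t-s)(2-b(t-s))\big).$$

Since $b$ is bounded, this vector has norm at least $c$. Fubini's theorem gives $\int W_k\,dp\le C\sqrt\tau$.

In both cases $h\int W_k\,dp\le C|k|^{-1/2}\vartheta(L)$. The error bound follows from (9) and Lemma 4.3.

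It remains to count arcs. By Lemma 3.2(a), the control $\Pi_P(q_P)$ is uniformly Lipschitz on each design interval. By (6) and the separation of the normals, only boundedly many constraints become active during a subinterval of length $h$. There the control is the projection onto the polyhedron defined by those constraints alone. After eliminating multipliers, its active set is determined by the signs of boundedly many affine functions of $q_P(t)$. These are polynomials of degree less than $r$, so each subinterval contains boundedly many arcs. □

## 5 Lower Bounds for Arbitrary Polyhedra

Now let $P$ be any nonempty polyhedron, and write $\mathcal E=\mathcal E(P)$. We show that $\Delta$ must vary on a small scale, and that the spline detects this variation.

For $\beta\in\mathcal S$, define the convolution operator

$$T_\beta g(x):=\int B(t)\,g(x+\beta(t))\,dt .$$

Lemma 3.1 and (5) give

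$$\int_{\mathcal C}\|T_\beta\Delta\|_{L^1(10\Omega)}\,d\beta\le C\mathcal E.\tag{10}$$

The function $(x,\beta)\mapsto T_\beta\Delta(x)$ is Lipschitz uniformly in $P$, and $T_0\Delta$ is a fixed positive multiple of $\Delta$. Thus for each $\delta>0$ there is $\mathcal E_\delta>0$ such that

$$\mathcal E\le\mathcal E_\delta\quad\Longrightarrow\quad\sup_{10\Omega}|\Delta|\le\delta.\tag{11}$$

We may therefore assume that $\sup_{10\Omega}|\Delta|\le\delta$, for a constant $\delta\le\frac12$ to be chosen at the end. This implies $\frac12\Omega\subseteq P\subseteq\frac32\Omega$.

**Lemma 5.1.** *Suppose that $P$ has at most $N$ inequalities and $h=c_1N^{-1/d}$, or that $r\ge2$, $\mathcal A(P)\le S$ and $h=c_1/S$. Here $c_1$ is a sufficiently small constant. Then there is a set $G\subseteq5\Omega$ of volume at least $c$ such that each $x\in G$ admits a vector $v$ with*

$$|v|\le h,\qquad|\Delta(x+v)-\Delta(x)|\ge ch .$$

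*The constants do not depend on $\delta$.*

*Proof.* Consider the first case. The boundary of $P$ has area at least $c$, and facets of diameter less than $2h$ have total area at most $CNh^d$. So the remaining facets have total area at least $c$ when $c_1$ is small.

Let $G$ consist of the points $x=u+s\nu$, where $u$ is in the relative interior of such a facet, $\nu$ is its outer unit normal, and $2\le s\le3$. These prisms are disjoint, so $|G|\ge c$. Choose $v$ with $|v|=h$ and $u+v$ in the same facet. Then $\Pi_P(x+v)-\Pi_P(x)=v$. Both $x$ and $x+v$ lie outside $2\Omega$, where $\Pi_\Omega$ is $\frac12$-Lipschitz. The increment of $\Delta$ thus has norm at least $h/2$.

Consider the second case. Fix orthogonal unit vectors $\nu,\nu'$. Since $D\Pi_\Omega(2\nu)\nu'=\nu'/2$, there are a small ball $V$ centered at $2\nu$ and an open convex cone $\mathcal V\ni\nu'$ such that

$$|\Pi_\Omega(x+v)-\Pi_\Omega(x)-v/2|\le|v|/4\qquad(x,\,x+v\in V,\ v\in\mathcal V).$$

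Put $I=(t_j,t_{j+1})$. Since $r\ge2$, a fixed nonempty open set of $\beta\in\mathcal C$ satisfies $\beta'\in\mathcal V$, $\langle\beta',\nu'\rangle\ge c$ and $|\beta'|\le1$ on $I$. Let $\Phi(q)$ count the arcs of $\Pi_P(q)$. By (5) with $K=P$, one such $\beta$ has $\int_{10\Omega}\Phi(\sigma x_0+\beta)dx_0\le CS$.

For fixed $x_0$, the times $s$ for which $s$ and $s+h$ lie in different arcs have measure at most $h\Phi(\sigma x_0+\beta)$. So for some $s$ in the first half of $I$, this happens only for a set of $x_0$ of volume at most $ChS=Cc_1$.

Put $v=\beta(s+h)-\beta(s)$, so that $v\in\mathcal V$ and $ch\le|v|\le h$. Let $G$ consist of the points $x=x_0+\beta(s)$ with $x_0$ outside the exceptional set and $x,x+v\in V$. Then $|G|\ge c$ for small $c_1$.

For $x\in G$, the projections of $x$ and $x+v$ onto $P$ lie in the relative interior of one face. Their difference $u$ therefore satisfies $\langle u,v-u\rangle=0$, that is, $|u-v/2|=|v|/2$. Hence the increment of $\Delta$ has norm at least $|v|/4$. □

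We next separate frequencies. Let $\widetilde\Delta$ be $\Delta$ times a fixed smooth compactly supported cutoff that equals $1$ on $11\Omega$. It is bounded and Lipschitz uniformly in $P$. Let $\phi$ be a smooth radial function equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $\Delta_\Lambda$ be the result of applying the Fourier multiplier $\phi(\xi/\Lambda)$ to $\widetilde\Delta$.

From now on $\Lambda$ is large, and $g$ denotes any entry of $D(\Delta_\Lambda-\Delta_{\Lambda/2})$. It is a Schwartz function with

$$\operatorname{supp}\widehat g\subseteq\{\Lambda/2\le|\xi|\le2\Lambda\},\qquad|g(x)|\le C(1+|x|)^{-m-1}.\tag{12}$$

It is also the convolution of a coordinate of $\widetilde\Delta$ with a kernel whose $L^1$ norm is $O(\Lambda)$ in total and $O(\Lambda^{-4})$ outside $\Omega$. Convolutions commute, so (10) gives

$$\int_{\mathcal C}\|T_\beta g\|_{L^1(9\Omega)}\,d\beta\le CX,\qquad X:=\Lambda\mathcal E+\Lambda^{-4}.\tag{13}$$

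**Lemma 5.2.** *Let $(U_a)$ be convolutions with measures supported in $\Omega$, indexed by a $\sigma$-finite measure space, and let $m_a$ be their multipliers. Suppose that $A(\xi):=\int|m_a(\xi)|^2da$ is bounded. Suppose also that, for some $A_\Lambda\ge1/\Lambda$ and all multi-indices $\gamma$,*

$$A\ge cA_\Lambda,\qquad|\partial^\gamma A|\le C_\gamma A_\Lambda\Lambda^{-|\gamma|}\qquad\text{on }\ \Lambda/4\le|\xi|\le4\Lambda .$$

*Then*

$$\|g\|_{L^2(6\Omega)}^2\le CA_\Lambda^{-1}\int\|U_ag\|_{L^2(8\Omega)}^2\,da+C\Lambda^{-2}.$$

*Proof.* Regard $U=(U_a)$ as an operator into $L^2(da\,dx)$, so that $U^*U$ has multiplier $A$. Let $H$ have multiplier $\psi(\xi/\Lambda)/A(\xi)$, where $\psi$ is smooth, equals $1$ on $\frac12\le|\xi|\le2$, and is supported in $\frac14<|\xi|<4$. Then $g=HU^*Ug$ and $\|HU^*\|^2\le C/A_\Lambda$.

Split $Ug$ into its parts inside and outside $8\Omega$. The inside part gives the first term. The image of the outside part under $U^*$ has bounded $L^2$ norm and vanishes on $7\Omega$. By the derivative bounds, the kernel of $H$ has $L^1$ norm $O(\Lambda^{-1})$ outside $\Omega$. This gives the second term. □

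For $r\ge3$ we need the sharp local smoothing theorem in $2+1$ dimensions. It was proved for the wave equation by Guth, Wang and Zhang [9]. Gao, Liu, Miao and Xi [8] extended it to Fourier integral operators satisfying the cinematic curvature condition, building on [14]. We use the following special case, in which that condition holds because the Hessian of $\tau^2/\xi$ has rank one.

**Local smoothing** [8]. *Let $b\in C_c^\infty(\mathbb R\times(0,\infty))$, let $Z\subset\mathbb R^3$ be compact, and let $\varepsilon>0$. For all $\Lambda\ge1$ and $F\in L^2\cap L^4(\mathbb R^2)$,*

$$\Big\|\iint e^{i(z_1\tau+z_2\xi-z_3\tau^2/\xi)}\,b(\tau/\Lambda,\xi/\Lambda)\,\widehat F(\tau,\xi)\,d\tau\,d\xi\Big\|_{L^4(Z,\,dz)}\le C_\varepsilon\Lambda^\varepsilon\|F\|_4.\tag{14}$$

**Lemma 5.3.** *If $r\ge3$, then $\int_{\mathcal C}\|T_\beta g\|_{L^4(9\Omega)}^4\,d\beta\le C_\varepsilon\Lambda^{-2+\varepsilon}$ for every $\varepsilon>0$.*

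*Proof.* A smooth partition of unity splits $g$ into $2m$ functions satisfying (12), on each of whose spectra one of the $\pm\xi_i$ is at least $c\Lambda$. We treat the case $\xi_1\ge c\Lambda$; the others are identical.

Since $r\ge3$, we can translate $\beta$ within $\mathcal S$ so as to add $p_1t+p_2t^2$ to its first coordinate on the support of $B$. Average over $(p_1,p_2)\in[1,2]^2$, enlarging $\mathcal C$ to another bounded set. Fix $\beta$ and $x_2,\dots,x_m$, and put

$$F(t,s):=B(t)\,g\big((s,x_2,\dots,x_m)+\beta(t)\big),\qquad\mathcal RF(p):=\int F(t,p_0+p_1t+p_2t^2)\,dt .$$

It suffices to bound $\mathcal RF$ by $C_\varepsilon\Lambda^{-1/2+\varepsilon}$ in $L^4([-9,9]\times[1,2]^2)$. The function $F$ is bounded in $L^2\cap L^\infty$ and supported in $0\le t\le1$. Its Fourier transform is supported in $c\Lambda\le\xi\le2\Lambda$.

Write $F=F_1+F_2$, where $\widehat F_1=\phi(\tau/(60\Lambda))\widehat F$. Let $\chi(t)$ be smooth, equal to $1$ on $[-1,2]$ and supported in $[-2,3]$. Then

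$$\mathcal RF=\mathcal RF_1-\mathcal R((1-\chi)F_1)+\mathcal R(\chi F_2).$$

The second term is $O(\Lambda^{-1})$, by rapid decay of the kernel defining $F_1$.

In the third term $|\tau|\ge60\Lambda$, so the phase $\tau t+\xi(p_1t+p_2t^2)$ has derivative of size at least $|\tau|/2$ on the support of $\chi$. Its oscillatory integral against $\chi$ is $O(|\tau|^{-2})$. By Cauchy–Schwarz in $(\tau,\xi)$, this term is also $O(\Lambda^{-1})$.

For the first term, use the Fresnel integral

$$\int_{\mathbb R}e^{i(\tau+\xi p_1)t+i\xi p_2t^2}dt=e^{i\pi/4}\Big(\frac{\pi}{\xi p_2}\Big)^{1/2}e^{-i(\tau+\xi p_1)^2/(4\xi p_2)}.$$

It expresses $\mathcal RF_1$ as a constant times $(\Lambda p_2)^{-1/2}$ times an integral of the form (14). The amplitude $b$ is independent of $\Lambda$, and

$$z=\Big(-\frac{p_1}{2p_2},\ p_0-\frac{p_1^2}{4p_2},\ \frac1{4p_2}\Big).$$

The map $p\mapsto z$ is a diffeomorphism on $p_2>0$, so (14) completes the proof. □

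Fix $0<\varepsilon\le\frac12$. Put $\vartheta_\varepsilon:=\vartheta$ for $r\le2$, and $\vartheta_\varepsilon(\Lambda):=\Lambda^{-3/2-\varepsilon}$ for $r\ge3$. Constants may now depend on $\varepsilon$.

**Proposition 5.1.** *For all large $\Lambda$,*

$$\|g\|_{L^2(6\Omega)}\le C\big(\mathcal E/\vartheta_\varepsilon(\Lambda)\big)^{1/3}+C\Lambda^{-1}.$$

*Proof.* Since $g$ is bounded, we may assume $\mathcal E\le\vartheta_\varepsilon(\Lambda)$. An estimate with exponent $\frac12$ in place of $\frac13$ then suffices.

*Case $r=1$.* Here $T_\beta g$ is a fixed multiple of a translate of $g$. By (12) and (13), $\|g\|_{L^2(6\Omega)}^2\le CX$.

*Case $r=2$.* Define $S_vg(x):=\int_0^1(1-s)g(x+sv)ds$. Let $\beta_-,\beta_0,\beta_+$ be the values of $\beta$ at $t_j,t_{j+1},t_{j+2}$, and let $l_-,l_+$ be the lengths of the two intervals between these knots. With $v'=\beta_--\beta_0$ and $v=\beta_+-\beta_0$,

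$$T_\beta g(x-\beta_0)=l_-S_{v'}g(x)+l_+S_vg(x).$$

Restrict $\beta_0,v,v'$ to the ball of radius $\eta/2$, and let $\bar Sg$ be the average of $S_vg$ over that ball. Averaging in $v'$ in (13) controls $l_-\bar Sg+l_+S_vg$. Averaging also in $v$ controls $\bar Sg$. Hence

$$\int_{|v|\le\eta/2}\|S_vg\|_{L^1(8.5\,\Omega)}\,dv\le CX.\tag{15}$$

Let $F=S_vg$. Its derivative along $v$ is $\int_0^1g(x+sv)ds-g(x)$, which is bounded. Therefore

$$|F(x+\tau v)-F(x)|^2\le C\min(\tau^2,|F(x)|^2)+C\min(\tau^2,|F(x+\tau v)|^2).$$

Put $U_{\tau,v}g:=S_vg(\cdot+\tau v)-S_vg$. Since $\int_0^\infty\min(\tau^2,a^2)\tau^{-2}d\tau=2|a|$, we obtain an inequality of Gagliardo–Nirenberg type:

$$\int_0^1\|U_{\tau,v}g\|_{L^2(8\Omega)}^2\frac{d\tau}{\tau^2}\le C\|S_vg\|_{L^1(8.5\,\Omega)}.\tag{16}$$

Equip this family with the measure $\tau^{-2}d\tau\,\zeta(v)dv$, $0<\tau<1$. Here $\zeta$ is a smooth radial probability density, supported in $|v|\le\eta/2$ and positive at $0$. Let $\zeta_1$ be its one-dimensional marginal. The function in Lemma 5.2 is

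$$A(\xi)=\frac1{|\xi|}\int_{\mathbb R}w(s)\,\zeta_1\Big(\frac s{|\xi|}\Big)ds,\qquad w(s):=\Big|\frac is+\frac{1-e^{is}}{s^2}\Big|^2\int_0^1\frac{|e^{i\tau s}-1|^2}{\tau^2}d\tau .$$

The function $w$ is bounded, and $w(s)\asymp1/|s|$ for large $|s|$. Differentiating under the integral shows that Lemma 5.2 applies with $A_\Lambda=\Lambda^{-1}\log\Lambda$. By (15) and (16),

$$\|g\|_{L^2(6\Omega)}^2\le\frac{C\Lambda X}{\log\Lambda}+C\Lambda^{-2}\le\frac{C\mathcal E}{\vartheta(\Lambda)}+C\Lambda^{-2}.$$

*Case $r\ge3$.* Identify $\beta$ with its B-spline coefficients. Choose a smooth even probability density $\zeta$ supported in $\mathcal C$ with $\widehat\zeta\ge0$, for instance the convolution square of an even bump. For the family $T_\beta$ with measure $\zeta(\beta)d\beta$,

$$A(\xi)=\iint B(t)B(s)\,\widehat\zeta\big((\mathbf B(t)-\mathbf B(s))\otimes\xi\big)\,dt\,ds,\qquad\mathbf B:=(B_1,\dots,B_{n-r}).$$

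On the support of $B$, the B-splines are Lipschitz and reproduce the function $t$. Hence $|\mathbf B(t)-\mathbf B(s)|\asymp|t-s|$ there. The strip $|t-s|\le c/|\xi|$ gives $A(\xi)\ge c/|\xi|$ for $|\xi|\ge1$. Rapid decay of $\widehat\zeta$ and its derivatives gives $|\partial^\gamma A(\xi)|\le C_\gamma|\xi|^{-1-|\gamma|}$. So Lemma 5.2 applies with $A_\Lambda=1/\Lambda$.

On $\mathcal C\times9\Omega$, Hölder's inequality gives $\int|T_\beta g|^2\le(\int|T_\beta g|)^{2/3}(\int|T_\beta g|^4)^{1/3}$. By (13) and Lemma 5.3,

$$\|g\|_{L^2(6\Omega)}^2\le C\Lambda X^{2/3}\Lambda^{(-2+2\varepsilon)/3}+C\Lambda^{-2}\le C\big(\Lambda^{3/2+\varepsilon}\mathcal E\big)^{2/3}+C\Lambda^{-2}.\qquad\square$$

*Proof of Theorems 2.1 and 2.2.* The upper bounds follow from Proposition 4.1. For the lower bounds, take $h$ and $G$ from Lemma 5.1.

We have $\|\Delta_\Lambda-\widetilde\Delta\|_\infty\le C/\Lambda$. So we can choose a power of two $\Lambda_1\asymp1/h$ for which the increments in Lemma 5.1 remain at least $ch$ when $\Delta$ is replaced by $\Delta_{\Lambda_1}$. Within distance $h$ of each $x\in G$ there is then a point where $|D\Delta_{\Lambda_1}|\ge c$. Since $D\Delta_{\Lambda_1}$ is $C\Lambda_1$-Lipschitz,

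$$\int_{x+2h\Omega}|D\Delta_{\Lambda_1}|^2\ge ch^m .$$

Integration over $x\in G$ gives $\|D\Delta_{\Lambda_1}\|_{L^2(6\Omega)}\ge c_2$, with $c_2>0$ independent of $\delta$.

Let $\Lambda_0<\Lambda_1$ be a large power of two. Since $|\Delta|\le\delta$ on $10\Omega$, we have $|D\Delta_{\Lambda_0}|\le C\Lambda_0\delta+C/\Lambda_0$ on $6\Omega$. Sum Proposition 5.1 over the powers of two in $(\Lambda_0,\Lambda_1]$. Because $1/\vartheta_\varepsilon$ grows geometrically along them,

$$c_2\le C\Lambda_0\delta+C/\Lambda_0+C\big(\mathcal E/\vartheta_\varepsilon(\Lambda_1)\big)^{1/3}.$$

Fix $\Lambda_0$, and then $\delta$, so that the first two terms total at most $c_2/2$. For large $N$ or $S$ we have $\Lambda_1>\Lambda_0$. By (11), every polyhedron under consideration then satisfies

$$\mathcal E(P)\ge\min\{\mathcal E_\delta,\ c\,\vartheta_\varepsilon(1/h)\}.$$

Substituting $1/h\asymp N^{1/d}$ or $1/h\asymp S$ proves both theorems. □

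## 6 Conclusion

For the Euclidean ball, a fixed fine design and bounded random data, we have determined the exponents that limit the polyhedral approach of [15], whichever solver is applied to the polyhedral problem. For linear and cubic splines the bounds match up to constants. For higher orders they match up to a factor $N^{o(1)}$, which comes from (14) and which we have not removed. The dependence of the constants on $n$ and $\lambda$ remains open, as do the optimal mean errors for other control sets and general linear dynamics.

## References

[1] H. Attouch and R. J.-B. Wets. Quantitative stability of variational systems II: A framework for nonlinear conditioning. *SIAM Journal on Optimization*, Vol. 3, pp. 359–381, 1993.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, Vol. 26, pp. 193–205, 2001.

[3] C. de Boor. *A Practical Guide to Splines*. Springer, 2001.

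[4] L. Brandolini, L. Colzani, and G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. *Arkiv för Matematik*, Vol. 35, pp. 253–275, 1997.

[5] J. W. Daniel. The continuity of metric projections as functions of the data. *Journal of Approximation Theory*, Vol. 12, pp. 234–239, 1974.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, Vol. 10, pp. 227–236, 1974.

[7] M. Egerstedt and C. Martin. *Control Theoretic Splines*. Princeton University Press, 2010.

[8] C. Gao, B. Liu, C. Miao, and Y. Xi. Square function estimates and local smoothing for Fourier integral operators. *Proceedings of the London Mathematical Society*, Vol. 126, pp. 1923–1960, 2023.

[9] L. Guth, H. Wang, and R. Zhang. A sharp square function estimate for the cone in $\mathbb R^3$. *Annals of Mathematics*, Vol. 192, pp. 551–581, 2020.

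[10] S. Hoehner, C. Schütt, and E. M. Werner. Dual volume approximation of the Euclidean ball by polytopes with a fixed number of $k$-faces. arXiv:2608.02554, 2026.

[11] A. Iosevich and M. N. Kolountzakis. The discrepancy of a needle on a checkerboard, II. arXiv:0811.3005, 2008.

[12] S. J. Jones, D. Liao-McPherson, and M. M. Nicotra. A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems. arXiv:2605.06991, 2026.

[13] M. N. Kolountzakis. The discrepancy of a needle on a checkerboard. arXiv:0711.1940, 2007.

[14] G. Mockenhaupt, A. Seeger, and C. D. Sogge. Local smoothing of Fourier integral operators and Carleson–Sjölin estimates. *Journal of the American Mathematical Society*, Vol. 6, pp. 65–130, 1993.

[15] J. Shen and T. M. Lebair. Shape restricted smoothing splines via constrained optimal control and nonsmooth Newton's methods. *Automatica*, Vol. 53, pp. 216–224, 2015. Section and theorem numbers refer to the manuscript of January 24, 2014.
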